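# From Expected to Actual Delivery: A Square-Root Law for Hybrid Spectrum Markets with Independent Gap-Free Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid spectrum market of Gao, Shou, Chen, and Huang, a regulator divides $S$ spectrum opportunities between $N$ contract users and a spot market on a conflict graph. Contracts need only be met in expectation. We ask how the welfare cost of settling them on actual deliveries depends on spatial reuse. We assume soft contracts, exact optimization, and observed valuations that are i.i.d. over time with a known law. We also assume that either all spectrum is idle or contracts are shares of the idle spectrum.

Suppose that valuations are independent across users and gap-free, for instance with densities bounded below on an interval. We show that re-solved shadow prices lose $O(N\sqrt\alpha\log S)$ as $S\to\infty$, where $\alpha$ is the largest independence number of a component of the graph. No non-degeneracy or curvature condition is needed. The order is optimal in the worst case, and a single connected market attains it up to a factor $\sqrt{\log N}$. At a fixed scale of valuation noise, a class of graphs has a uniformly bounded coefficient of $N\log S$ if and only if its connected induced bipartite subgraphs have bounded size. A smooth quality factor common to all users raises the worst case from $\sqrt\alpha$ to $\alpha$.

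## 1. Introduction

### 1.1. Background and Motivations

Gao et al. (2016) study a regulator who sells idle spectrum through both futures contracts and spot auctions. Users who do not interfere may share a spectrum. Their optimal policy computes one shadow price per contract off-line. It then gives each spectrum to a maximum weight independent set (MWIS) of the conflict graph.

This policy is optimal when a contract user cares only about the *expected* number of spectra received. In their appendix, Gao et al. test that assumption numerically and find a small loss over long periods. They do not ask how the loss depends on the graph.

There is reason to expect a strong dependence. Without spatial reuse, making up a missed delivery displaces one other user. With reuse, it can rearrange the winners across the network and put other contracts behind schedule.

### 1.2. Market Model and Problem Formulation

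We compare the optimal welfare $W_E$ under expected delivery with the optimal on-line welfare $W_A$ under actual delivery. Their difference is the *delivery gap*.

**Problem 1.** *How does the delivery gap grow with spatial reuse, and which conflict graphs keep it small?*

Two graph parameters enter the answer. Let $\alpha$ be the largest independence number of a connected component. Let $\beta$ be the largest number of vertices in a connected induced bipartite subgraph.

### 1.3. Solutions and Contributions

Our main tool is an inequality between fluctuation and price response. Any combination of deliveries that fluctuates must also respond to prices, and the graph controls the ratio of the two. Table 1 lists the consequences.

**Table 1.** Coefficient of $\ln S$ in the delivery gap as $S\to\infty$, under Assumptions 1–3 with noise scales $L,L_0\le1$.

| Valuations | Graphs | Coefficient | Result |
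|---|---|---|---|
| Independent | Every graph | $O(N\min\{\sqrt\alpha,\beta\})$ | Theorem 1 |
| Independent | Every graph with an edge, in some market with $N=2$ | $\Omega(\sqrt\beta)$ | Theorem 2(a) |
| Independent | Disjoint stars, in some market | $\Omega(N\sqrt\alpha)$ | Theorem 2(b) |
| Independent | Some connected markets | $\Omega(N\sqrt{\alpha/\log N})$ | Theorem 3 |
| Common quality | Worst case | $\Theta(N\alpha)$ | Theorems 1, 2(c) |

The contributions are as follows.

- *A sharp universal bound.* Coupling contracts through an arbitrary graph is never worse, up to a constant, than placing them on separate stars with the same $\alpha$. The leading term depends on neither the demands nor the penalties.
- *A structural criterion.* With independent valuations, reuse can be expensive exactly when the graph contains a large connected induced bipartite subgraph.
- *Superlinear cost.* With $|V|$ users and independent valuations, the worst-case coefficient is of order $|V|^{3/2}$, up to a factor $\sqrt{\log|V|}$.

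Section 2 reviews the literature, and Sections 3 and 4 give the model. Section 5 states the inequality, Section 6 the on-line policy, and Section 7 the lower bounds. Section 8 concludes. The proofs are in the Appendix.

## 2. Literature Review

### 2.1. Hybrid Markets

The market and the priced MWIS rule are due to Gao et al. (2016). Contracts are also combined with spot trade in display advertising (Balseiro et al. 2014) and in freight (Kaminsky et al. 2026). In those settings an item goes to one party, so spatial reuse does not arise.

### 2.2. Logarithmic Loss in On-line Allocation

Logarithmic loss for one resource goes back to Lueker (1998). For several resources, Bray (2024) and Balseiro et al. (2023) obtain $O(\log S)$ by re-solving, under non-degeneracy and second-order growth of the dual. See also Li and Ye (2022).

For accept/reject decisions, Jiang et al. (2022) obtain $O(\log^2S)$ without these conditions, with a constant exponential in the number of request types. They obtain $O(\log S)$ under second-order growth. Chen and Wang (2025) obtain $O(\log^2S)$ without either condition for two broad classes of distributions. Besbes et al. (2024) show that thin densities can force polynomial regret, and Zhang (2026) studies degeneracy with continuous random consumption.

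Those models allow consumption patterns that ours does not. Their bounds, however, do not answer Problem 1. Here one decision chooses among exponentially many sets, and the dual Hessian can be singular. Even on a star, the welfare displaced by the center is a sum of valuations, whose density need not be bounded below. To our knowledge, the dependence on the graph obtained here is new.

### 2.3. Techniques

Re-solving and dual regularization are standard. Bounding gradient covariance by curvature is the reason that exp-concave losses have logarithmic regret (Hazan et al. 2007). Our task is to prove such a bound with the right constant.

The Gaussian smoothing that we use is in the spirit of Ledoux (1994). Connected bipartite subgraphs describe the edges of the stable set polytope (Chvátal 1975), and swapping them between two samples is a device of van den Berg and Steif (1994). The lower bounds use martingale penalties, as in Brown et al. (2010).

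## 3. System Model

### 3.1. System Description

The conflict graph $G$ has vertex set $V=\mathcal M\cup\mathcal N$, with $M$ spot users and $N\ge1$ contract users. The $S$ spectra are offered one at a time. Spectrum $t$ is idle if $\xi_t=1$, and may then be given to an independent set $I$. We write $x(I)\in\{0,1\}^{\mathcal N}$ for the indicator of $I\cap\mathcal N$.

Serving user $i$ yields a *gain* $\theta_i\ge0$, and $\theta(I)=\sum_{i\in I}\theta_i$. A spot user's gain is its valuation. For a soft contract with unit penalty $\widehat P_n$, valuation $u_n$, and weight $\tau_n$, the gain is
$$\theta_n=\tau_n\widehat P_n+(1-\tau_n)u_n .$$
As long as no demand is exceeded, the welfare of Gao et al. is the total gain plus a term that does not depend on the policy. We drop that term.

**Assumption 1.** The $\xi_t$ are i.i.d. Bernoulli with mean $\rho>0$. The gain vectors are i.i.d., independent of the $\xi_t$, and have a known law. Each is observed when its spectrum is offered. Contract gains lie in $[0,P]$, where $P>0$.

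### 3.2. Valuation

As in Gao et al., a valuation depends on a common quality and on private factors.

**Assumption 2 (Gap-Free Gains).** We have $\theta_i=T_i(Z_0,Z_{i1},\dots,Z_{ir})$, where all the $Z$'s are independent standard normals. Each $T_i$ is nondecreasing and $L_j$-Lipschitz in $Z_{ij}$. Its derivative in $Z_0$ exists, has absolute value at most $L_0$, and is $L_0$-Lipschitz in $Z_0$. We put $L=L_1+\dots+L_r$.

We call the gains *independent* when $L_0=0$. The normal variables are only a parametrization. Independent gains with densities at least $f$ on interval supports satisfy the assumption with $L=1/(f\sqrt{2\pi})$, through the quantile map. Constant gains are allowed. So are products of a common uniform quality and private uniform factors.

### 3.3. Futures Contracts

User $n$ has demand $D_n\le\rho S$. Let $d_n=D_n/(\rho S)$ and $\Xi=\sum_t\xi_t$.

**Assumption 3 (Actual Delivery).** User $n$ is entitled to the share $d_n$ of the idle spectrum. Only its first $\lfloor d_n\Xi\rfloor$ deliveries count toward welfare.

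When $\rho=1$, this is an ordinary contract for $D_n$ spectra. Corollary 1 treats fixed quantities when $\rho<1$.

## 4. Problem Formulation

The expected-delivery optimum of Gao et al. is
$$W_E=\rho S\,\sup\{\mathbb E\,\theta(I):\ \mathbb E\,x(I)\le d\},$$
where the independent set $I$ is a possibly randomized function of $\theta$. Let $W_A$ be the supremum of the expected counted gain over non-anticipating policies, and put
$$\mathrm{Gap}(S)=W_E-W_A .$$
Limits in $S$ keep $G$, $\rho$, $d$, and the law of $\theta$ fixed.

For shadow prices $\lambda\in\mathbb R^{\mathcal N}$, define
$$g(\lambda)=\mathbb E\max_I\,[\theta(I)-\lambda\cdot x(I)],\qquad \ell(\lambda)=g(\lambda)+\lambda\cdot d,\qquad \ell^*=\min_{[0,P]^{\mathcal N}}\ell .$$

**Lemma 1 (Benchmarks).** $W_A\le W_E\le\rho S\ell^*$. *The first inequality also holds for policies that know the future.*

Thus an upper bound on the gap also bounds regret against hindsight.

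Some condition like Assumption 2 is necessary. Take $\rho=1$ and one isolated contract user with $d=1/2$, whose gain is a fair coin in $\{0,1\}$. The gap is at least $\mathbb E(S/2-\mathrm{Bin}(S,1/2))^+$, which has order $\sqrt S$.

## 5. Fluctuation and Price Response

Call a market *tie-free* if, for each $\lambda$, almost surely all maximizers in $g(\lambda)$ have the same contract part $x(\lambda)$. Adding arbitrarily small independent uniform noise to the contract gains ensures this. In a tie-free market, $g$ is convex and differentiable, with $\nabla g(\lambda)=-\mathbb E\,x(\lambda)$. Put
$$B(\lambda,h)=g(\lambda+h)-g(\lambda)-\nabla g(\lambda)\cdot h,\qquad K=4L\min\{\sqrt\alpha,\beta\}+4L_0\alpha .$$
Throughout, $|\cdot|$ applied to a vector is the Euclidean norm.

**Proposition 1 (Fluctuation Implies Response).** *In a tie-free market satisfying Assumption 2, for all $\lambda,h\in\mathbb R^{\mathcal N}$,*
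$$\operatorname{Var}\big(h\cdot x(\lambda)\big)\le4\big(K+\sqrt{2\alpha}\,|h|\big)\,B(\lambda,h).$$

The quantity $B(\lambda,h)$ measures how strongly deliveries respond to the price change $h$. It can vanish, for example when two contract users always win together and $h$ moves their prices in opposite directions. Proposition 1 says that such directions are harmless, because deliveries do not fluctuate along them.

## 6. On-line Policy

Let $\Gamma=1+2\ln(1+S)$, $\kappa=\sqrt{32\alpha\Gamma}/P$, and $\bar\lambda=(P/2,\dots,P/2)$. For a planning horizon $k\ge0$ and a vector $b$ of arrears, define
$$\Phi(k,b)=\min_{\lambda\in[0,P]^{\mathcal N}}\Big\{k\big(\ell(\lambda)-\ell^*\big)+\lambda\cdot b+\frac\kappa2|\lambda-\bar\lambda|^2\Big\}.\tag{1}$$

**Policy 1 (Re-solved Shadow Prices).** Run the following separately on each component of $G$. Start with $b_1=0$ and $k_1=2+\rho(S-1)/2$. For $t=1,\dots,S$:

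- Let $\lambda_t$ be the minimizer in (1) for $(k_t,b_t)$.
- If $\xi_t=1$, serve an MWIS $I_t$, with weights $\theta_m$ for spot users and $\theta_n-\lambda_{t,n}$ for contract users.
- Set $b_{t+1}=b_t+\xi_t(d-x(I_t))$.
- If $t<S$, set $k_{t+1}=\max\{k_t-\xi_t,\ 2+\rho(S-t-1)/2\}$. Set $k_{S+1}=k_S-\xi_S$.

Each allocation is that of Gao et al., at updated prices. The horizon $k_t$ is a cautious estimate of the remaining idle supply, and it never falls on a busy spectrum.

**Lemma 2 (One-Step Loss).** *Consider a connected tie-free market under Assumptions 1 and 2. Let $k\ge2$, and let $I$ be an MWIS at the minimizer of (1). Then*
$$\mathbb E\big[\theta(I)+\Phi(k-1,b+d-x(I))\big]\ge\ell^*+\Phi(k,b)-\frac{N(K+4\alpha/\kappa)}{k-1}.$$

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3, for every conflict graph and every $S$,*
$$\mathrm{Gap}(S)\le N\big(K\Gamma+P\sqrt{2\alpha\Gamma}+4P\big).$$
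*Policy 1 achieves this bound in tie-free markets. In particular, $\limsup_{S\to\infty}\mathrm{Gap}(S)/\ln S\le2NK$.*

**Corollary 1 (Fixed Quantities).** *Keep Assumptions 1 and 2, but count the first $\lfloor D_n\rfloor$ deliveries to user $n$. The finite-$S$ bound of Theorem 1 holds after adding*
$$P\Big(\sum_nd_n\Big)\,\mathbb E(\Xi-\rho S)^+ .$$
*There are markets whose gap is at least this added term.*

The added term is $O(\sqrt S)$ and vanishes when $\rho=1$. It is the cost of promising a fixed quantity out of an uncertain supply.

## 7. Welfare Loss Analysis

### 7.1. A General Lower Bound

Our examples have $\rho=1$ and $N\ge2$ pairwise adjacent contract users, each with share $1/N$. Fix prices $\lambda^*$ with all $\lambda_n^*\ge1$. Define
$$w_n=\max_{I\ni n}\theta(I)-\lambda^*_n,\qquad w_\varnothing=\max_{I\subseteq\mathcal M}\theta(I),\qquad \Delta_n=w_n-\max_{n'\in\mathcal N\setminus\{n\}}w_{n'} .$$

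**Lemma 3 (Near-Ties).** *In this setting, suppose that for some $\chi>0$:*

*(i) $\max_nw_n\ge w_\varnothing+1$ almost surely;*

*(ii) $\Pr(\Delta_n>0)=1/N$ for each $n$;*

*(iii) $\Pr(|\Delta_n|\le y)\le\chi y/N$ for each $n$ and all sufficiently small $y>0$.*

*Then $\liminf_{S\to\infty}\mathrm{Gap}(S)/\ln S\ge N/(128\chi)$. For a disjoint union of such markets, the bounds add.*

Arrears can be corrected cheaply only when two allocations nearly tie. When rival allocations differ in many users, near-ties are rare.

### 7.2. The Role of the Conflict Graph

**Theorem 2 (Lower Bounds).** *There are markets as follows, each satisfying Assumptions 1–3 with $\rho=1$ and $L,L_0\le1$.*

*(a) On any graph with an edge, a market with two contracts and independent gains has $\liminf\mathrm{Gap}(S)/\ln S\ge\sqrt\beta/400$.*

*(b) For any $\alpha\ge1$ and even $N$, a market on $N/2$ disjoint stars with $\alpha$ leaves each and independent gains has $\liminf\mathrm{Gap}(S)/\ln S\ge N\sqrt\alpha/800$.*

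*(c) On the same stars, a market with a common quality has $\liminf\mathrm{Gap}(S)/\ln S\ge N\alpha/512$.*

Define the *cost per contract* $c(G)$ as the supremum of $\limsup\mathrm{Gap}(S)/(N\ln S)$. The supremum is over all choices of contract users and all markets on $G$ that satisfy Assumptions 1–3 with $L\le1$ and $L_0=0$. Theorems 1 and 2(a) give the following.

**Corollary 2 (Structural Criterion).** *For every graph with an edge,*
$$\sqrt\beta/800\ \le\ c(G)\ \le\ 8\min\{\sqrt\alpha,\beta\}.$$
*Hence $c$ is bounded on a class of such graphs if and only if $\beta$ is. On connected bipartite graphs with an edge, $c(G)=\Theta(\sqrt{|V|})$.*

For example, take a clique with one pendant neighbor at each vertex. Half of its users can transmit at once, but $\beta\le4$, so the cost per contract is bounded. A path with the same number of users has the same independence number, and its cost per contract has order $\sqrt{|V|}$.

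### 7.3. Many Contracts on One Spot Market

In Theorem 2(b), each pair of contracts has its own spot users. In fact, one shared spot market can make all contracts expensive at once.

**Theorem 3 (Shared Spot Market).** *Let $N\ge2$ be a power of two, and let $M\ge288\ln(2N)$. There is a connected market with $\rho=1$, constant contract gains, independent uniform $[0,1]$ spot valuations, and $\alpha\in\{M,M+1\}$, in which*
$$\liminf_{S\to\infty}\frac{\mathrm{Gap}(S)}{\ln S}\ge10^{-5}\,N\sqrt{\frac M{\ln(2N)}} .$$

Taking $N$ between $|V|/4$ and $|V|/2$ gives a coefficient $\Omega(|V|^{3/2}/\sqrt{\log|V|})$. For independent gains with $L\le1$, Theorem 1 bounds the coefficient by $8|V|^{3/2}$.

## 8. Conclusion

Under Assumptions 1–3 and at unit noise scale, the worst-case cost of actual delivery has order $\sqrt\alpha\log S$ per contract with independent valuations. With a common quality it has order $\alpha\log S$.

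Two gaps remain: between $\sqrt\beta$ and $\min\{\sqrt\alpha,\beta\}$ for an individual graph, and the factor $\sqrt{\log N}$ in Theorem 3. Policy 1 also needs exact MWIS solutions and exact minimization in (1), so we make no claim of polynomial running time. Finally, we have treated valuations as observed. Bidders who act today to influence later shadow prices require a separate incentive analysis.

## Appendix

### A.1. Proof for Lemma 1

Fix any policy. Choose $t$ uniformly, condition on $\xi_t=1$, and let $I$ be the set of users whose delivery at $t$ counts. The gain vector at $t$ still has its prior law, and $\Pr(n\in I)\le\mathbb E[d_n\Xi]/(\rho S)=d_n$. The policy earns $\rho S\,\mathbb E\theta(I)\le W_E$.

For any feasible rule and any $\lambda\ge0$, we have $\mathbb E\theta(I)\le\mathbb E[\theta(I)-\lambda\cdot x(I)]+\lambda\cdot d\le\ell(\lambda)$. ∎

### A.2. Proof for Proposition 1

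We give the proof for a connected graph. **This is the only case we claim or use:** Proposition 1 is to be read for one component of $G$, as it is applied in Lemma 2. Thus every independent set has at most $\alpha$ users. Extend $\lambda$ and $h$ by zero on $\mathcal M$.

*Step 1: Smoothing.* For $\delta>0$ and $y\in\mathbb R^V$, let
$$m(y)=\delta\ln\sum_Ie^{y(I)/\delta},\qquad X=\nabla m,\qquad A=\nabla^2m .$$
Let $\nu(I)\propto e^{y(I)/\delta}$ on independent sets. Then $X=\mathbb E_\nu\mathbf 1_I$ and $A=\operatorname{Cov}_\nu(\mathbf 1_I)/\delta$. Hence $0\le X_i\le1$, $|X|^2\le\sum_iX_i\le\alpha$, and $A\succeq0$. We claim that
$$A\preceq\beta\operatorname{diag}(A).\tag{2}$$

Draw $I,I'$ independently from $\nu$. Their symmetric difference induces a bipartite graph. So $\mathbf 1_I-\mathbf 1_{I'}=\sum_Cv_C$, where $v_C$ is a sign vector supported on a component $C$ of that graph, and $|C|\le\beta$.

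Exchanging $I$ and $I'$ on one component keeps both sets independent and preserves $\nu(I)\nu(I')$. Given $I\cap I'$ and $I\triangle I'$, the orientations of the $v_C$ are therefore independent and fair. For any vector $e$,
$$2\operatorname{Var}_\nu(e\cdot\mathbf 1_I)=\mathbb E\sum_C(e\cdot v_C)^2\le\beta\sum_ie_i^2\Pr(i\in I\triangle I')=2\beta\sum_ie_i^2\operatorname{Var}_\nu(\mathbf 1_{i\in I}).$$
This proves (2).

We also convolve each $T_i$ with a smooth probability kernel of radius $\delta$. This preserves Assumption 2 and makes all derivatives bounded. The smoothed $T_i$ converge uniformly as $\delta\to0$. In Steps 2 and 3, $\theta$ is the smoothed gain vector, and $X,A$ are evaluated at $\theta(Z)-\lambda$.

*Step 2: Reduction to a matrix bound.* Write $Z=\sqrt s\,Z'+\sigma\zeta$, where $\sigma=\sqrt{1-s}$ and $Z',\zeta$ are independent standard normal vectors. Let $\langle\cdot\rangle$ denote expectation over $\zeta$. For smooth functions with bounded gradients, the Clark–Ocone variance formula and Gaussian integration by parts give
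$$\operatorname{Var}f(Z)=\int_0^1\mathbb E|\langle\nabla f\rangle|^2\,ds,\qquad \langle\partial_kf\rangle=\langle f\zeta_k\rangle/\sigma .$$

Take $f=h\cdot X$ and $J=\partial\theta/\partial Z$, so that $\nabla f=J^\top Ah$. Put $Q=\langle J^\top AJ\rangle$. Since $A\succeq0$, Cauchy–Schwarz gives $(e\cdot\langle\nabla f\rangle)^2\le(e^\top Qe)\langle h^\top Ah\rangle$ for every $e$. Therefore
$$|\langle\nabla f\rangle|^2\le\|Q\|\,\langle h^\top Ah\rangle .$$
Step 3 shows that $\|Q\|\le K/(2\sigma)$ for every value of $Z'$. As $\int_0^1ds/\sigma=2$, this yields
$$\operatorname{Var}(h\cdot X)\le K\,\mathbb E[h^\top Ah].\tag{3}$$

*Step 3: The matrix bound.* Partition the coordinates of $Z$ into $Z_0$ and the $r$ groups $(Z_{ij})_{i\in V}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Call these blocks $Q^0,\dots,Q^r$.

Fix $j\ge1$. Write $\partial_i$ for $\partial/\partial Z_{ij}$, $\zeta_i$ for the matching coordinate of $\zeta$, and $a_i=\partial_i\theta_i\in[0,L_j]$. Then $Q^j_{ik}=\langle a_iA_{ik}a_k\rangle=\langle a_i\partial_kX_i\rangle$. Since $\partial_iX_i=A_{ii}a_i\ge0$ and $\mathbb E\zeta_i^+<1/2$,
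$$Q^j_{ii}\le L_j\langle\partial_iX_i\rangle=L_j\langle X_i\zeta_i\rangle/\sigma\le L_j/(2\sigma).$$
By (2), $\|Q^j\|\le\beta L_j/(2\sigma)$.

For a second bound, let $R_{ik}=\langle a_iX_i\zeta_k\rangle/\sigma$. If $k\ne i$, then $a_i$ does not depend on $Z_{kj}$, so $Q^j_{ik}=R_{ik}$. Also $R_{ii}\ge-L_j/(2\sigma)$. For a unit vector $e$ we have $|\sum_ie_ia_iX_i|\le L_j\sqrt\alpha$. Hence
$$e^\top Q^je=\frac1\sigma\Big\langle(e\cdot\zeta)\sum_ie_ia_iX_i\Big\rangle+\sum_ie_i^2(Q^j_{ii}-R_{ii})\le\frac{L_j(\sqrt\alpha+1)}\sigma .$$
Together, the two bounds give $\|Q^j\|\le2L_j\min\{\sqrt\alpha,\beta\}/\sigma$.

For the common factor, put $v=\partial_0\theta$. Then $v^\top Av=\partial_0(v\cdot X)-(\partial_0v)\cdot X$. Both $|v\cdot X|$ and $|(\partial_0v)\cdot X|$ are at most $L_0\alpha$. Integration by parts gives $Q^0\le2L_0\alpha/\sigma$. Summing over the blocks gives $\|Q\|\le K/(2\sigma)$.

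*Step 4: Finite price changes.* Let $\varphi(u)=\mathbb E\,m(\theta-\lambda-uh)$. By (3), the variance of $h\cdot X$ at prices $\lambda+uh$ is at most $K\varphi''(u)$. Moreover,
$$\int_0^1(1-u)\varphi''(u)\,du=\varphi(1)-\varphi(0)-\varphi'(0).$$
Let $\delta\to0$. The function $m$ converges uniformly to the maximum over independent sets. Because the market is tie-free, for each $u$ the contract part of $X$ converges almost surely to $x(\lambda+uh)$. With $f_u=-h\cdot x(\lambda+uh)$, bounded convergence gives
$$\int_0^1(1-u)\operatorname{Var}f_u\,du\le K\,B(\lambda,h).\tag{4}$$

The variable $f_u$ is a subgradient at $u$ of the convex function $u\mapsto\max_I[\theta(I)-(\lambda+uh)\cdot x(I)]$. Hence $0\le f_u-f_0\le\sqrt{2\alpha}\,|h|$ and $\int_0^1\mathbb E(f_u-f_0)\,du=B(\lambda,h)$. It follows that
$$\operatorname{Var}f_0\le2\operatorname{Var}f_u+2\,\mathbb E(f_u-f_0)^2\le2\operatorname{Var}f_u+2\sqrt{2\alpha}\,|h|\,\mathbb E(f_u-f_0).$$
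Multiply by $2(1-u)$, integrate over $[0,1]$, and apply (4). ∎

### A.3. Proof for Lemma 2

Let $F$ be the objective in (1) and $\lambda$ its minimizer. Put $x=x(I)$, $Y=x-\mathbb Ex$, $\Sigma=\mathbb E\,YY^\top$, and $K'=K+4\alpha/\kappa$. Whenever $\lambda+h$ lies in the box, first-order optimality gives
$$F(\lambda+h)\ge\Phi(k,b)+kB(\lambda,h)+\kappa|h|^2/2 .$$
The objective for $(k-1,b+d-x)$ at $\lambda+h$ equals $F(\lambda+h)+\ell^*-g(\lambda+h)-(\lambda+h)\cdot x$. Substituting $g(\lambda+h)=g(\lambda)-h\cdot\mathbb Ex+B(\lambda,h)$, we obtain
$$\Phi(k-1,b+d-x)\ge\Phi(k,b)+\ell^*-g(\lambda)-\lambda\cdot x-\Psi,\tag{5}$$
where
$$\Psi=\sup_h\big[h\cdot Y-(k-1)B(\lambda,h)-\kappa|h|^2/2\big].$$

Both $x$ and $\mathbb Ex$ are nonnegative and have squared norm at most $\alpha$, so $|Y|\le\sqrt{2\alpha}$. The bracket can therefore be positive only if $|h|\le2\sqrt{2\alpha}/\kappa$. For such $h$, Proposition 1 gives $B(\lambda,h)\ge h^\top\Sigma h/(4K')$.

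Almost surely, $Y$ lies in the range of $\Sigma$. Maximizing the quadratic gives $\Psi\le K'\,Y^\top\Sigma^+Y/(k-1)$, where $\Sigma^+$ is the pseudoinverse. Finally, $\mathbb E\,Y^\top\Sigma^+Y=\operatorname{rank}\Sigma\le N$ and $\mathbb E\theta(I)=g(\lambda)+\lambda\cdot\mathbb Ex$. Take expectations in (5). ∎

### A.4. Proof for Theorem 1 and Corollary 1

The quantity $\ell^*$, the welfare of Policy 1, and the claimed bound are all additive over components. A component without contracts loses nothing. So assume that $G$ is connected.

We may also assume that the market is tie-free. Adding independent uniform $[0,\varepsilon]$ noise to the contract gains increases $L$ and $P$ by at most $\varepsilon$. It changes any policy's welfare by at most $\varepsilon NS$, and we can let $\varepsilon\to0$ at the end.

The function $\Phi$ is nondecreasing in $k$, and $k_{t+1}\ge k_t-\xi_t$. By Lemma 2, conditionally on the past, the expected gain at step $t$ plus the expected change in $\Phi$ is at least $\rho\ell^*-\rho NK'/(k_t-1)$. Moreover,
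$$\sum_{t=1}^S\frac\rho{k_t-1}\le\sum_{j=0}^{S-1}\frac\rho{1+\rho j/2}\le\Gamma .$$
Since $\Phi(k_1,0)\ge0$, the expected gain of all deliveries, counted or not, is at least
$$\rho S\ell^*-NK'\Gamma-\mathbb E\,\Phi(k_{S+1},b),\qquad\text{where } b=b_{S+1}.\tag{6}$$

Every partial derivative of $\ell$ lies in $[-1,1]$, so $\ell-\ell^*\le NP$ on the box. Write $b_n^-=\max\{0,-b_n\}$. Evaluating (1) at $\lambda_n=P\,\mathbf 1\{b_n<0\}$ gives
$$\Phi(k_{S+1},b)\le k_{S+1}NP-P\sum_nb_n^-+\kappa NP^2/8.\tag{7}$$

Unwinding the recursion for $k_t$ gives $k_{S+1}\le2+\max_s\sum_{t=s}^S(\rho/2-\xi_t)$. We have $\mathbb Ee^{\rho/2-\xi_t}\le e^{\rho/2-\rho(1-1/e)}\le1$. Apply the maximal inequality for nonnegative supermartingales in reverse time. The maximum exceeds $y>0$ with probability at most $e^{-y}$, so $\mathbb Ek_{S+1}\le3$.

User $n$ receives $d_n\Xi-b_n$ deliveries. At most $b_n^-+1$ of them are uncounted, and each has gain at most $P$. By (6) and (7), the expected counted gain is at least
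$$\rho S\ell^*-N\big(K\Gamma+4\alpha\Gamma/\kappa+\kappa P^2/8+4P\big).$$
The two terms involving $\kappa$ sum to $P\sqrt{2\alpha\Gamma}$. Lemma 1 completes the proof of the theorem.

For fixed quantities, the same policy has at most $b_n^-+1+d_n(\Xi-\rho S)^+$ uncounted deliveries to $n$. This proves the bound in the corollary. Conversely, take isolated contract users with constant gain $P$ and $d_n=1$. Each loses at least $P\,\mathbb E(\rho S-\Xi)^+=P\,\mathbb E(\Xi-\rho S)^+$. ∎

### A.5. Proof for Lemma 3

Let $x_t^*$ be the contract part of an MWIS at prices $\lambda^*$. By (i) and (ii), it is a uniformly random coordinate vector. Its mean is $d$, so this rule is feasible for $W_E$.

Fix an on-line policy. Since $\rho=1$, entitlements are known, and we may delete uncounted deliveries as they occur. Let $x_t$ be the contract part of what remains. Then $U=\sum_t(d-x_t)\ge0$. Let $r_t\ge0$ be the amount by which the policy's set falls short of the MWIS at prices $\lambda^*$. The policy's loss relative to $W_E$ is at least
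$$\mathbb E\Big[\sum_tr_t+\lambda^*\cdot U\Big].$$

Suppose that (iii) holds for $y\le y_0$. Put $\varepsilon=\min\{1,y_0\}/6$ and $\gamma=N/(16\chi)$. Choose $j_0\ge1$, independently of $S$, with $\gamma/j_0\le\varepsilon$ and $\gamma^2/j_0\le\varepsilon^2/2$. Let $j_t=S-t+j_0$ and $\eta_t=\gamma/j_t$. Define the martingale
$$h_0=0,\qquad h_t=h_{t-1}+\eta_t(x_t^*-d)\,\mathbf 1\{|h_{t-1}|\le\varepsilon\}.$$
Then $|h_t|\le2\varepsilon$ and $\mathbb E|h_{t-1}|^2\le\gamma^2/j_t$. By Chebyshev's inequality, the indicator equals one with probability at least $1/2$.

Since $U\ge0$ and $\lambda^*_n\ge1$, we have $\lambda^*\cdot U\ge-h_S\cdot U$. The policy does not anticipate, so $\mathbb E[h_S\cdot(x_t-d)]=\mathbb E[h_t\cdot(x_t-d)]$. The loss is therefore at least
$$\sum_t\mathbb E\big[h_t\cdot(x_t^*-d)\big]+\sum_t\mathbb E\big[r_t+h_t\cdot(x_t-x_t^*)\big].\tag{8}$$
Because $|x_t^*-d|^2=1-1/N\ge1/2$, term $t$ of the first sum is at least $\eta_t/4$.

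The second bracket is nonnegative if $x_t=x_t^*$. By (i), it is also nonnegative if $x_t=0$. Otherwise the policy serves some $n'$ in place of the winner $n$, and
$$r_t\ge w_n-w_{n'}\ge(|\Delta_n|+|\Delta_{n'}|)/2 .$$
In all cases the bracket is at least $-\sum_n(a_n-|\Delta_n|/2)^+$, where $a_n=|h_{t-1,n}|+\eta_t\le y_0/2$ is determined by the past. By (iii), the conditional expectation of $(a_n-|\Delta_n|/2)^+$ is at most $\chi a_n^2/N$.

Hence (8) is at least
$$\sum_t\Big(\frac\gamma{4j_t}-\frac{2\chi\gamma^2}{Nj_t}-\frac{2\chi\gamma^2}{j_t^2}\Big)=\frac N{128\chi}\ln S-O(1).$$
The argument is unchanged if the policy also sees the past and current gains of other components. So the bounds add over a disjoint union. ∎

### A.6. Proof for Theorem 2

(a) Let $H$ be a connected induced bipartite subgraph with $\beta\ge2$ vertices and sides $H_1,H_2$. Make the two ends of one of its edges the contract users, and set $\lambda^*=(1,1)$. Users outside $H$ have gain zero. For $i\in H$, set
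$$\theta_i=(\beta+1)\deg_H(i)+\mathbf 1\{i\in\mathcal N\}+U_i,$$
where the $U_i$ are independent and uniform on $[-1/2,1/2]$.

At prices $\lambda^*$, an independent set $I\subseteq H$ has weight $U(I)$ plus $\beta+1$ times the number of edges of $H$ that it touches. Since $H$ is connected, only $H_1$ and $H_2$ touch every edge. The noise terms of two sets differ by at most $\beta/2$. So every other independent subset of $H$ is worse than both sides by at least one, which gives (i).

The two margins are $\pm(U(H_1)-U(H_2))$. Each is distributed as a sum of $\beta$ independent centered uniforms, which gives (ii). Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball 1986), so this sum has density at most $\sqrt{2/\beta}$. Thus (iii) holds with $\chi=4\sqrt{2/\beta}$. Lemma 3 gives $\sqrt\beta/(256\sqrt2)\ge\sqrt\beta/400$.

(b) Apply (a) to each star, for which $\beta=\alpha+1$.

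(c) Use the same construction with $U_i=0$ at each center and $U_i=q-1/2$ at every leaf, where $q$ is one common uniform $[0,1]$ variable. Writing $q$ as the normal distribution function of $Z_0$ shows that $L_0\le1$. The margins are $\pm\alpha(q-1/2)$, so (iii) holds with $\chi=4/\alpha$. Each star contributes $\alpha/256$. ∎

### A.7. Proof for Theorem 3

*The market.* Put $\Lambda=\ln(2N)$. There is a binary linear code of length $M$ with $N$ words and minimum distance at least $M/4$. Indeed, a random linear map sends each nonzero message to a word of smaller weight with probability at most $e^{-M/8}<1/N$.

The contract users are the codewords, and they form a clique. The spot users are the coordinates, and they form an independent set. Join codeword $s$ to coordinate $j$ when $s_j=0$. The zero word is adjacent to every other user, so the graph is connected. Also $\alpha\in\{M,M+1\}$.

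Spot user $j$ has gain $1/2+U_j$, with $U_j$ uniform on $[-1/2,1/2]$. Every contract user has gain $M+2$. Set $\lambda_s^*=1+\frac12\#\{j:s_j=1\}$. Then
$$w_s=M+1+\sum_{j:s_j=1}U_j=M+1+\frac12\sum_jU_j+\frac12\sum_j\epsilon_j(s)U_j,\qquad\epsilon_j(s)=2s_j-1 .$$

*Conditions (i) and (ii).* The zero word has weight $M+1\ge w_\varnothing+1$, which gives (i). Negating the $U_j$ on the support of a codeword preserves their joint law and translates the winner by that codeword. Ties have probability zero, so (ii) follows.

*Condition (iii).* Fix $s$, and let $p(y)=\Pr(\Delta_s\ge y)$. The set $\{(U,y):\Delta_s\ge y\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa 1973), so $p$ is log-concave.

We next bound $p$ from below at one point. Let $a=\sqrt{288\Lambda/M}\le1$, and tilt the law of $U$ by the density $\prod_j(1+2a\epsilon_j(s)U_j)$. This density has second moment $(1+a^2/3)^M\le e^{96\Lambda}$. Under the tilted law, the variables $\epsilon_j(s)U_j$ are independent with mean $a/6$.

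For $s'\ne s$, the difference $w_s-w_{s'}$ is a sum of $l\ge M/4$ of these variables. By Hoeffding's inequality, its tilted probability of being below $al/12$ is at most $e^{-a^2l/72}\le1/(2N)$. Put $y_1=aM/48=\sqrt{\Lambda M/8}$. By a union bound, the event $\Delta_s\ge y_1$ has tilted probability at least $1/2$. Cauchy–Schwarz now gives
$$p(y_1)\ge\tfrac14e^{-96\Lambda}\ge e^{-97\Lambda}.$$

The chord of $\ln p$ over $[0,y_1]$ therefore has slope at least $-\omega$, where $\omega=275\sqrt{\Lambda/M}$. By concavity, for $0\le y\le y_1$ we have $p(y)\ge e^{-\omega y}/N$ and $p(-y)\le e^{\omega y}/N$. Since $\Delta_s$ has no atoms,
$$\Pr(|\Delta_s|\le y)\le2\sinh(\omega y)/N .$$
For small $y$, this gives (iii) with $\chi=700\sqrt{\Lambda/M}$. Lemma 3 applies, and $128\cdot700<10^5$. ∎
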